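# Observational Learning Through Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the herding model of Smith and Sørensen (2000), noise is harmless because its composition is known. This paper lets the composition be unknown. A continuum of confounding outcomes then appears, however many actions there are. Nevertheless, learning can be complete.

Assume two states, a Dirichlet prior (with parameters above one) on how a known share of noise is split among the actions, and smooth, unbounded, single-peaked signals, such as Gaussian ones. If the signal densities are analytic and some preference type uses five or more actions, then for almost all of that type's cutoffs, society almost surely learns the state. This holds even though every confounding outcome then passes the Smith–Sørensen test for local stability. The proof shows that the martingale property behind that test also lets vanishing estimation errors dislodge beliefs.

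## 1. INTRODUCTION

Imagine reviewers who rate a product in turn, from one to five stars. Each has a private impression, reads the earlier ratings, and awards more stars the more confident he is that the product is good. Some ratings are fake. If everyone knows how the fakes are spread over the five scores, they can be subtracted out. Smith and Sørensen (2000), hereafter SS, show that with common preferences and unbounded private beliefs, the truth then emerges.

Now let that spread be unknown. A good product with hostile fakes can generate exactly the same frequencies as a bad product with friendly ones. Can society still learn?

SS ask which long-run outcomes exist, and whether they are reached. Their main discovery is the *confounding outcome*: a belief at which people use their signals, but actions are distributed alike in both states. By counting equations, they find that such outcomes generically involve only two active actions. By a martingale argument, they find that such outcomes are locally stable when updating is monotone.

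Both arguments suggest that our reviewers will fail. Unknown noise supplies one free parameter for each equation, so confounding outcomes form a continuum for any number of actions. Moreover, the stability test applies to them.

This paper proves that learning succeeds anyway, provided the menu is large enough. I assume two states, a known total share of noise, a Dirichlet prior with parameters above one on its composition, and smooth, unbounded, single-peaked signals.

- Call a belief *regular* if rational behavior there differs across the states, and this difference has a nonzero slope in the belief for at least four actions. Beliefs almost surely do not converge to a regular point (Theorem 1).
- With analytic signal densities and a type that uses five actions, all interior beliefs are regular for almost all cutoffs, and so learning is complete. With one rational type, log-concave signals and seven or more actions, there are no exceptional payoffs (Theorem 2).

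There are no outside shocks and no deliberate experiments. The share of noise may be arbitrarily close to one. The usual proof of complete learning shows that no bad stationary belief exists, and that route is closed here.

The argument has two halves. First, the two rival explanations of history typically disagree by an amount of order $1/n$ about the next action. Since $\sum n^{-2}<\infty$, this is too small to reveal the state directly. But a martingale displaced by $\varepsilon$ from its resting point escapes with a chance of order $\varepsilon$, and $\sum n^{-1}=\infty$. So confounded learning requires the coefficient of $1/n$ to approach zero. Second, that coefficient is a vector that jumps whenever beliefs make an excursion. A new Lyapunov function (Theorem 3) shows that these jumps keep it away from zero.

Section 2 sets out the model, and section 3 illustrates it. Section 4 states the results and proves the first half of the argument, and section 5 proves the second. Section 6 discusses the limits of the results and related work. Longer proofs are in the appendices.

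## 2. THE FRAMEWORK

### 2.1 The Model

**States.** The state is $s\in\{H,L\}$, and each has positive prior chance.

**Private Beliefs.** Individuals $n=1,2,\dots$ act in order, and each sees all earlier actions. Private signals are i.i.d. given the state. Write a signal as its log likelihood ratio $y$ in favor of $H$. Its c.d.f.'s $F^H$ and $F^L$ have densities $e^{y/2}\chi(y)$ and $e^{-y/2}\chi(y)$. I assume that $\chi$ is positive on $\mathbb R$, continuously differentiable, and *single-peaked* at zero: $y\chi'(y)\le0$. In particular, private beliefs are unbounded.

**Types and Actions.** There are $M$ actions. An individual is rational with a known chance $\kappa\in(0,1)$. Rational individuals belong to finitely many privately observed preference types $j$, in known positive proportions $\lambda_j$. Preferences may be opposed. Type $j$ maximizes expected payoff, and so takes action $m$ when his posterior log odds on $H$ lie in an interval $I^j_m$. He *uses* $m$ if this interval has an interior, and the finite endpoints of these intervals are his *cutoffs*. Every action is used by some type.

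**Unknown Noise.** With chance $\theta_m$, an individual is committed to action $m$. The vector $\theta$ lies in
$$\Theta=\{t\in\mathbb R^M_+:\textstyle\sum_m t_m=1-\kappa\}.$$
It is drawn once and is never observed. In state $s$ its prior density is proportional to $\prod_m t_m^{\alpha^s_m-1}$, with every $\alpha^s_m>1$. Noise is independent of the state when $\alpha^H=\alpha^L$. Given $(s,\theta)$, all types and signals are independent. As $\kappa$ and the $\lambda_j$ are known, a rational individual learns nothing from his own type.

### 2.2 Learning Dynamics

Let $m_n$ be the $n$th action, $\ell_n$ the public odds on $L$ after $n$ actions, and $r_n=\log\ell_n$. At public log odds $r$, the chance in state $s$ that the next individual is rational and takes $m$ is
$$\rho^s_m(r)=\kappa\sum_j\lambda_j\int_{r+I^j_m}dF^s>0 .$$
These functions are $C^2$. Put $f=\rho^L-\rho^H$ and $D=F^L-F^H$.

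**Lemma 1** *For every action, $f_m'\ge-(\rho^H_m+\rho^L_m)/2$.*

*Proof:* Since $D'(y)=-2\chi(y)\sinh(y/2)$, the function $\Psi=D'+(F^H+F^L)/2$ has derivative $-2\chi'(y)\sinh(y/2)\ge0$. So $D'$ has limits at $\pm\infty$, and they are zero by integrability. Then $f_m'+(\rho^H_m+\rho^L_m)/2$ is a positive combination of increments of $\Psi$. ◇

Given the history and state $s$, let $\hat\theta^s_n$ and $\Sigma^s_n$ be the posterior mean and covariance of the noise vector. The forecast of the next action is $\psi^s_n=\hat\theta^s_n+\rho^s(r_n)$. The *forecast gap* is $z_n=\psi^L_n-\psi^H_n$. If the next action is $m$, with unit vector $e_m$, then Bayes' rule gives
$$r_{n+1}=r_n+\log\Big(1+\frac{z_{n,m}}{\psi^H_{n,m}}\Big),\qquad \hat\theta^s_{n+1}=\hat\theta^s_n+\frac{\Sigma^s_ne_m}{\psi^s_{n,m}}. \tag{1}$$

The assumptions treat the states symmetrically. So from now on the state is $H$, and $\theta$ is drawn from its prior. Then $\langle\ell_n\rangle$ is a nonnegative martingale, and $r_n$ converges in $[-\infty,\infty)$. Learning is *complete* if $r_n\to-\infty$.

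## 3. EXAMPLES

### 3.1 Signals

Gaussian signals have $\chi(y)\propto e^{-y^2/(2v)}$ for some $v>0$. The unbounded beliefs example of SS has $\chi(y)\propto\cosh^{-3}(y/2)$. Both functions are analytic, log-concave and single-peaked at zero.

### 3.2 A Continuum of Confounding Outcomes

Call $r^*$ a *confounding outcome* if $\theta-f(r^*)$ is interior to $\Theta$. At such a belief, the truth $(H,\theta)$ and the alternative $(L,\theta-f(r^*))$ predict the same actions. Since $f(r)\to0$ as $|r|\to\infty$, every sufficiently extreme belief is confounding. This includes beliefs that are nearly certain of the wrong state.

Define
$$p=\theta+\rho^H(r^*),\qquad a_m=f_m'(r^*)/p_m,\qquad \Sigma=\operatorname{diag}(p)-pp^\top. \tag{2}$$
Then $p\cdot a=0$ and $\Sigma a=f'(r^*)$. At a confounding outcome, $p_m$ exceeds both $\rho_m^H(r^*)$ and $\rho_m^L(r^*)$. So $a_m>-1$ by Lemma 1.

As a benchmark, suppose society were sure that the noise is $\theta$ in state $H$ and $\theta-f(r^*)$ in state $L$. Then $\langle\ell_n\rangle$ is a Markov martingale with fixed point $e^{r^*}$, where its continuations have slopes $1+a_m>0$. Theorem 4 of SS says that such a fixed point attracts nearby beliefs with positive chance, if the transitions are $C^1$, the continuations are locally increasing, and some slope differs from one. Thus $r^*$ is locally stable whenever $f'(r^*)\ne0$.

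Dirichlet priors can approximate these dogmatic beliefs arbitrarily well. Theorem 1 shows that at a regular point, each such approximation destroys the stability.

## 4. LONG RUN LEARNING

### 4.1 Complete Learning

Call $r\in\mathbb R$ *regular* if $f(r)\ne0$ and at least four coordinates of $f'(r)$ are nonzero. Regularity does not depend on the noise vector or on the priors.

**Theorem 1** *In the model of section 2, almost surely either learning is complete or $\langle r_n\rangle$ converges to a point that is not regular.*

**Theorem 2** *In the model of section 2, every $r$ is regular, and so learning is almost surely complete, in each of these cases.*

*(a) $\chi$ is real analytic, some type uses at least five actions, and its vector of cutoffs lies outside a Lebesgue null set. This set depends only on $\chi$, the proportions $\lambda_j$, the order of that type's actions, and the other types' payoffs.*

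*(b) $\chi$ is log-concave, there is one rational type, and $M\ge7$.*

*Proof of Theorem 2:* Part (a) is a dimension count, given in Appendix C. For (b), $D>0$ implies $f\ne0$. Let the cutoffs be $k_1<\dots<k_{M-1}$. The coordinates of $f'(r)/\kappa$ are the successive differences around the cycle
$$0,\ D'(r+k_1),\ \dots,\ D'(r+k_{M-1}).$$
Now $D'$ vanishes only at zero and changes sign there, and $|D'|$ is strictly log-concave on each half-line. So no value occurs more than twice in the cycle. With $M\ge7$ there are at least four distinct values, and hence at least four nonzero differences. ◇

To prove Theorem 1, let $\mathcal E$ be the event that $r_n$ converges to a regular point $r^*$. Define $p,a,\Sigma$ by (2). Statements "on $\mathcal E$" hold almost surely there. Asymptotic bounds hold for large $n$, with constants that may depend on the path. Appendix A proves the following facts.

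**Lemma 2** *On $\mathcal E$:*

*(a) $r^*$ is a confounding outcome, and so every $a_m>-1$.*

*(b) No $M-1$ coordinates of $a$ are equal, and the numbers $\log(1+a_m)$ lie in no lattice $h\mathbb Z$.*

*(c) $\sum_n|z_n|^2<\infty$. Also $\psi^s_n\to p$ and $n\Sigma^s_n\to\Sigma$ for $s=H,L$.*

Lemmas 3 and 4 below reach opposite conclusions on $\mathcal E$. So $\mathcal E$ is null, which is Theorem 1.

### 4.2 A Necessary Condition for Confounded Learning

**Lemma 3** *On $\mathcal E$, $\liminf_n n|z_n|=0$.*

*Proof:* By (1), on $\mathcal E$ we have $z_{n+1}=z_n+\zeta_{n+1}+O(|z_n|^2+|z_n|/n)$, where after action $m$,
$$\zeta_{n+1}=\big[f'(r_n)z_{n,m}+(\Sigma^L_n-\Sigma^H_n)e_m\big]/\psi^H_{n,m}.$$
The remainders are summable by Lemma 2(c). Given the public history, $\zeta_{n+1}$ has mean zero, because $\sum_m z_{n,m}=0$ and $\Sigma^s_n\mathbf 1=0$.

Let $\Phi_n(z)=|z|-n^{-1}\log(n^{-1}+|z|)$. This function is convex and 1-Lipschitz. Its Hessian is at least $n^{-1}(n^{-1}+|z|)^{-2}$ times the identity. Also $\Phi_{n+1}-\Phi_n=O(n^{-2}\log n)$ on bounded sets.

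The variables $Y_{n+1}=\Phi_n(z_n+\zeta_{n+1})-\Phi_n(z_n)$ therefore have bounded partial sums on $\mathcal E$. Their conditional variances are $O(|z_n|^2+n^{-2})$, and so are summable. By martingale convergence, their nonnegative conditional means are summable on $\mathcal E$ too.

Suppose $\liminf n|z_n|>0$. Since $\Sigma^L_n-\Sigma^H_n=o(1/n)$ and $f'(r^*)\neq0$, every possible value of $\zeta_{n+1}$ is $O(|z_n|)$, and its conditional variance is at least a constant times $|z_n|^2$. By the Hessian bound, the conditional mean of $Y_{n+1}$ is at least a constant times $1/n$. This is not summable. ◇

**Lemma 4** *On $\mathcal E$, $\liminf_n n|z_n|>0$.*

The proof occupies the next section.

## 5. UNSTABLE OUTCOMES

### 5.1 A Lyapunov Function for Markov-Martingale Processes

Let $X=(u,c)$, where $u$ is a scalar and $c$ lies in a Euclidean space $V$. Consider the linear martingale
$$X\mapsto X+u\,(a_m,b_m)\quad\text{with chance }p_m>0,\qquad \textstyle\sum_mp_m(a_m,b_m)=0. \tag{3}$$
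Call $(p,a,b)$ *admissible* if every $a_m>-1$, the numbers $\log(1+a_m)$ lie in no lattice, and the vectors $(a_m,b_m)$ span at least three dimensions.

By the argument of SS, $u$ tends to zero. But small disturbances may keep restarting it, and each restart moves $c$. The next result says that this pushes $X$ away from the origin. Put $\sigma(X)=|u|/|X|$.

**Theorem 3** *Let $(p,a,b)$ be admissible. There are constants $\delta,C>0$ and a continuous function $U$ on $\{X\ne0\}$, with $U-\log|X|$ bounded, that have the following property. Let $0\le\varepsilon\le\delta$, and let $\xi$ equal $\xi_m$ with chance $p_m'$, where*
$$|p'-p|\le\delta,\qquad |\xi_m-u(a_m,b_m)|\le\delta|u|+\varepsilon|X|.$$
*Then $|U(X+\xi)-U(X)|\le C(\sigma+\varepsilon)$, and*
$$E\,U(X+\xi)-U(X)\ \ge\ \delta\sigma^{3/2}-C\big(\varepsilon^{3/2}+|E\xi|/|X|\big).$$

The proof is in Appendix B. Intuitively, a martingale restarted near zero makes excursions of signed size $t$ with intensity $dt/t^2$. Averaging $\log|c+tv|-\log|c|$ against this intensity gives zero if $v$ is parallel to $c$, and a positive number otherwise. The spanning condition ensures that some jumps are not parallel to $c$.

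### 5.2 The Rival Explanations Never Merge

The idea is to compare the posterior on noise in state $H$ with the posterior in state $L$ shifted by $f(x)$, for a reference belief $x$. Their log density ratio has gradient $G_n(t,x)$, with coordinates
$$G_{n,m}(t_m,x)=\frac{\alpha^L_m-1}{t_m-f_m(x)}-\frac{\alpha^H_m-1}{t_m}+\sum_{\substack{k<n\\ m_{k+1}=m}}\Big[\frac1{t_m-f_m(x)+\rho^L_m(r_k)}-\frac1{t_m+\rho^H_m(r_k)}\Big]. \tag{4}$$
Only its projection $\bar G_n$ on the vectors summing to zero matters.

Fix $w=e_i-e_j$, and restrict $\mathcal E$ to paths with $w\cdot a\ne0$. Finitely many such events cover $\mathcal E$. Let $V=\{\mathbf 1,w\}^\perp$. Let $\bar r_n$ be the average of $r_0,\dots,r_{n-1}$, and let $x_n$ be the root of $w\cdot G_n(\theta,x)=0$ nearest to $\bar r_n$. Define
$$u_n=r_n-x_n,\qquad c_n=\bar G_n(\theta,x_n)\in V,\qquad X_n=(u_n,c_n).$$
The root exists on $\mathcal E$ for large $n$; when it does not, put $X_n=0$. Finally, let $h_n=(\log n)/\sqrt n$ and
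$$\omega_n=\sup\{|\bar G_n(t,x_n)-c_n|:\ t\in\Theta,\ |t-\theta|_\infty\le h_n\}.$$

Let $J$ project $\mathbb R^M$ on $V$ along the span of $\mathbf 1$ and $a$, and put $b_m=-(a_m/p_m)Je_m$. Then $\sum_m p_mb_m=-Ja=0$. The vector $(a_m,b_m)$ is the image of $(a_m/p_m)e_m$ under the map $v\mapsto(p\cdot v,-Jv)$, whose kernel is the line through $a$. As four of the $a_m$ are nonzero, these vectors span at least three dimensions. By Lemma 2, $(p,a,b)$ is admissible.

**Lemma 5** *On $\mathcal E$:*

*(a) $x_n-r^*=O(h_n)$, $c_n=O(\log n)$, $\omega_n\to0$, and $\sum u_n^2<\infty$.*

*(b) $z_n=f(r_n)-f(x_n)+d_n$, where*
$$n\,d_n=(\Sigma+o(1))c_n+O(\omega_n)+O\big(e^{-(\log n)^{7/4}}\big).$$

*(c) For each possible next action $m$,*
$$X_{n+1}-X_n=u_n(a_m,b_m)+(d_{n,m}/p_m,\,0)+O\big((|u_n|+|d_n|)(|u_n|+h_n)\big).$$

*(d) Uniformly in $k\ge n$, $\ \omega_k\le\omega_n+O\big(h_k\sum_{i=n}^{k-1}|u_i|\big)$.*

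**Lemma 6** *On $\mathcal E$, infinitely many $n$ satisfy*
$$\omega_n\le n^{1/8}|c_n|\quad\text{and}\quad|c_n|\ge e^{-(\log n)^{3/2}}. \tag{5}$$

Lemma 5, proved in Appendix A, says that $X_n$ follows (3) up to a disturbance. Lemma 6, proved in Appendix C, supplies dates when the disturbance is small relative to $X_n$.

*Proof of Lemma 4:* Here, conditional expectations are given both the history and $\theta$. Write $\sigma_k=\sigma(X_k)$.

**Step 1: A supermartingale.** Countably many admissible triples have $\delta/2$-neighborhoods that cover all admissible triples. So after splitting $\mathcal E$ into countably many events, we may fix one function $U$ from Theorem 3.

The next action has law $p+O(|u_k|+h_k)$. By Lemma 5(c), the mean increment of $X_k$ is therefore $O((|u_k|+|d_k|)(|u_k|+h_k))$. Suppose that $X_k\neq0$ and
$$|d_k|\le k^{-4/5}|X_k|. \tag{6}$$
For large $k$, Theorem 3 then applies with $\varepsilon=k^{-3/4}$. We have $\sigma_kh_k\le o(\sigma_k^{3/2})+k^{-9/8}$. Also $u_k^2/|X_k|\le o(\sigma_k^{3/2})+u_k^2$, by considering $|X_k|\le1$ and $|X_k|>1$ in turn. So the increment $\Delta U$ satisfies
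$$E\,\Delta U\ge\tfrac\delta2\sigma_k^{3/2}-K(u_k^2+k^{-9/8}),\qquad|\Delta U|\le C(\sigma_k+k^{-3/4}). \tag{7}$$
Splitting $\mathcal E$ again, we may take $K$ to be deterministic.

Call date $k$ *good* if $X_k\ne0$ and (7) holds, the second bound for every possible next action. Whether $k$ is good is known at date $k$, given $\theta$. Put
$$Z_k=U(X_k)-\tfrac\delta4\sum_{i<k}\sigma_i^{3/2}+(K+1)\sum_{i<k}(u_i^2+i^{-9/8}),$$
where the sums start at the date $\nu$ defined next. By a second-order expansion, there is a fixed $\gamma>0$ such that $e^{-\gamma Z_k}$ is a supermartingale while dates are good.

**Step 2: Good dates persist.** Fix $N$ and $R$. Let $\nu$ be the first date after $N$ satisfying (5). Let $\tau\ge\nu$ be the first date that is not good. Let $\nu_j\geq\nu$ be the first date with $|X_k|\ge e^j|X_\nu|$. By the maximal inequality, outside an event of chance at most $2e^{-\gamma R}$,
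$$Z_k\ge Z_{\nu_j}-R-(2/\gamma)\log(1+j)\quad\text{whenever }j\ge0\text{ and }\nu_j\le k\le\tau. \tag{8}$$

Take a path in $\mathcal E$ satisfying (8), and suppose that $\tau<\infty$. The last sum in $Z_k$ is bounded, by Lemma 5(a). By that lemma and (5), $\log(|X_k|/|X_\nu|)\le O(\log^2\tau)$ for $\nu\le k\le\tau$. Hence (8) gives
$$|X_\nu|=O(|X_\tau|),\qquad\sum_{\nu\le i<\tau}\sigma_i^{3/2}=O(\log^2\tau),\qquad\max_{\nu\le i\le\tau}|X_i|\le(\log\tau)^{O(1)}|X_\tau|,$$
with constants that do not depend on $N$.

Hölder's inequality now yields $\sum_{\nu\le i<\tau}|u_i|\le\tau^{1/3}(\log\tau)^{O(1)}|X_\tau|$. Then $\omega_\tau=O(\tau^{1/8}|X_\tau|)$ by (5) and Lemma 5(d). So $d_\tau=O(\tau^{-7/8}|X_\tau|)$ by Lemma 5(b). Once $N$ exceeds a finite, path-dependent threshold, (6) holds at $\tau$, and so $\tau$ is good. This is a contradiction.

Thus $\tau=\infty$, and (8) bounds $|X_k|$ away from zero. Letting $N\to\infty$ and then $R\to\infty$, we get $\liminf|X_n|>0$ on $\mathcal E$.

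**Step 3: The forecast gap.** As $u_n\to0$, we have $\liminf|c_n|>0$. By Lemma 5(a,b),
$$z_n=\Sigma(u_na+c_n/n)+o(|u_n|+|c_n|/n).$$
The kernel of $\Sigma$ is spanned by $\mathbf 1$, and $\mathbb R^M$ is the direct sum of $V$ and the lines through $\mathbf 1$ and $a$. So $|z_n|$ is eventually at least a constant times $|c_n|/n$. ◇

## 6. CONCLUSION AND EXTENSIONS

### 6.1 What Remains Open

I do not claim that five actions are necessary. With four, Theorem 1 leaves only those beliefs where $f$ or a coordinate of $f'$ vanishes. It says nothing about two or three actions. With three, $c$ is a scalar and the Jensen gain in (14) below is exactly zero, so that case is critical for this method.

The proof also does not cover more states, or unknown shares of the rational types. Nor does it give a rate. Since escape rests on the divergence of $\sum1/n$, one should expect very long spells near confounding outcomes.

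### 6.2 Links to the Literature

The model, the notion of confounding, and the benchmark in section 3.2 are due to SS. McLennan (1984) found confounding earlier, in optimal experimentation. Lemma 1 is in the spirit of the log-concavity condition for monotone updating in Smith, Sørensen and Tian (2021).

Goeree, Palfrey and Rogers (2006), Arieli and Mueller-Frank (2021), and Kartik, Lee, Liu and Rappoport (2024) obtain learning from conditions that exclude bad stationary beliefs. Wang (2021) removes confounding outcomes with recurring public payoff shocks. Here the confounding outcomes remain, and the disturbance is endogenous and vanishing.

Other work finds that doubt about how data are generated obstructs learning. See Acemoglu, Chernozhukov and Yildiz (2016) for exogenous signals, and Jackson, Malladi and McAdams (2026) for relayed messages. Frick, Iijima and Ishii (2020) study misperceived type distributions. The closest contrast is Kaji, Kandori and Yamamoto (2026). In their scalar Gaussian regression, a correctly specified Bayesian who follows a smooth, responsive rule almost surely fails to learn.

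The change of measure and the renewal argument in Appendix B follow the ideas of Kesten (1973) and Goldie (1991) on random difference equations. The guiding analogy is the classical fact that a symmetric Cauchy process does not hit a given point.

## APPENDICES

## A. BAYESIAN UPDATING ABOUT THE NOISE

This appendix proves Lemmas 2 and 5.

**Step 1: A likelihood bound.** Let $\mathcal L^s_n(t)$ be the likelihood of the first $n$ actions under $(s,t)$. Almost surely, for large $n$, both states and all $t\in\Theta$,
$$\log\frac{\mathcal L^s_n(t)}{\mathcal L^H_n(\theta)}\le C\log n-\frac1C\sum_{k<n}\big|t+\rho^s(r_k)-\theta-\rho^H(r_k)\big|^2. \tag{9}$$
To see this, round $t$ up to the grid $n^{-1}\mathbb Z^M$. This raises the likelihood and changes the sum by $O(1)$. If $\psi$ is a probability vector and $q\geq0$ has mass at most $1+M/n$, then
$$\textstyle\sum_m\sqrt{\psi_mq_m}\le\exp\big(M/(2n)-\tfrac12|\sqrt\psi-\sqrt q|^2\big).$$
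Apply this at each date, given $\theta$. Markov's inequality, a union bound over the polynomially many grid points, and the Borel–Cantelli lemma yield (9).

Integrating over $|t-\theta|\le1/n$ shows that the marginal likelihood of $H$ is at least a constant times $n^{1-M}\mathcal L^H_n(\theta)$. On $\mathcal E$ the same holds for $L$, since $\ell_n$ has a positive limit. So the right side of (9), with a larger $C$, bounds both log posterior densities.

**Step 2: Concentration.** Let $\bar f_n$ be the average of $f(r_k)$ over $k<n$. For $s=L$, the sum in (9) equals
$$n|t-\theta+\bar f_n|^2+\textstyle\sum_{k<n}|f(r_k)-\bar f_n|^2.$$
A density integrates to one, so the last sum is $O(\log n)$. Hence $|\bar f_n-\bar f_{2n}|^2=O(n^{-1}\log n)$. Summing over doublings gives $|\bar f_n-f(r^*)|^2=O(n^{-1}\log n)$. Since $f'(r^*)\ne0$,
$$\textstyle\sum_{k<n}(r_k-r^*)^2=O(\log n). \tag{10}$$
Moreover, the two posteriors put mass $O(e^{-(\log n)^2/C})$ outside the balls of radius $h_n/2$ around $\theta$ and $\theta-f(r^*)$, respectively.

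**Step 3: Proof of Lemma 2(a,b).** Let $\tilde\ell_n$ be the odds computed by an observer whose prior on noise in state $L$ is uniform. This is a nonnegative martingale, and so is bounded on almost every path. By Step 2, $\lim\ell_n$ is at most a constant times $\sup\tilde\ell_n$ times the Dirichlet density at $\theta-f(r^*)$. That density vanishes on the boundary of $\Theta$. This proves (a).

If (b) fails, there are three actions with $f'_m(r^*)\ne0$ such that either $a_m=h$ for all three, or $a_m=e^{hk_m}-1$ for integers $k_m$. As $\theta_m=f'_m(r^*)/a_m-\rho^H_m(r^*)$, three coordinates of $\theta$ then lie in one of countably many $C^1$ images of a set of pairs $(r^*,h)$. These three coordinates have a joint density, because $M\ge4$. So this has probability zero.

**Step 4: Bounds on $G_n$.** Let $\epsilon_k$ be the indicator of $m_{k+1}=m$, less its chance given $\theta$ and the history. Hoeffding's lemma and a union bound over $x\in n^{-1}\mathbb Z\cap[-n,n]$ give
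$$\textstyle\big|\sum_{k<n}\epsilon_k(r_k-x)\big|\le\sum_{k<n}(r_k-x)^2+O(\log n).$$
By (10), $\sum_{k<n}\epsilon_k(r_k-r^*)=O(\log n)$. By Azuma's inequality and (10), action $m$ occurs $np_m+O(\sqrt{n\log n})$ times. Also $\bar r_n-r^*=O(\sqrt{n^{-1}\log n})$. Together these give
$$\textstyle\sum_{k<n,\ m_{k+1}=m}(r_k-\bar r_n)=O(\log n). \tag{11}$$

The numbers $\rho^s_m(r_k)$ are bounded away from zero on $\mathcal E$. So for some $\eta>0$ and all $x$ near $r^*$, the summands in (4) are analytic and uniformly bounded on
$$\Omega_m=\{t\in\mathbb C:\ |t|<2,\ \operatorname{Re}t>\max(0,f_m(r^*))-\eta\}.$$
On this set each summand equals
$$-\frac{f_m'(r^*)(r_k-x)}{(t+\rho^H_m(r^*))^2}+O\big((r_k-r^*)^2+(x-r^*)^2\big).$$
By (10) and (11),
$$\text{the sum in (4) is }O(\log n)\text{ on }\Omega_m,\text{ whenever }x-\bar r_n=O(n^{-1}\log n). \tag{12}$$
Differentiating (4) also gives
$$\partial_xG_n(t,x)=n\,(a+O(h_n))\quad\text{when }|t-\theta|+|x-r^*|=O(h_n). \tag{13}$$

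As $w\cdot a\ne0$, the root $x_n$ exists, is the only root within $h_n$ of $r^*$, and satisfies $x_n-\bar r_n=O(n^{-1}\log n)$. Then (12) and Cauchy's estimates give $c_n=O(\log n)$ and $\omega_n=O(h_n\log n)$.

**Step 5: Posterior moments.** Let $\mu_0$ be the posterior in state $H$, and $\mu_1$ the posterior in state $L$ shifted by $f(x_n)$. Condition both on $|t-\theta|_\infty\le h_n$. By Step 2, this changes their moments by $O(e^{-(\log n)^2/C})$. For $v\in[0,1]$, let $\mu_v\propto\mu_0^{1-v}\mu_1^v$.

Along $\Theta$, the log density of $\mu_v$ has Hessian $-n(\operatorname{diag}(1/p)+o(1))$ throughout this set. Its gradient at $\theta$ is $O(\sqrt{n\log n})$, by Azuma's inequality and the bound on $c_n$. So its mode is within $o(h_n)$ of $\theta$. Centered at the mode and scaled by $\sqrt n$, the density converges to a Gaussian density, with Gaussian domination. Thus $\mu_v$ has covariance $(\Sigma+o(1))/n$, uniformly in $v$. This proves the two limits in Lemma 2(c). It also shows that $\hat\theta^H_n-\theta=o(h_n)$, and that the posterior density in state $H$ is $O(n^{(M-1)/2})$.

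The derivative in $v$ of the mean of $\mu_v$ is $\operatorname{Cov}_v(t,\log(\mu_1/\mu_0))$. Now $\log(\mu_1/\mu_0)$ is $c_n\cdot t$ plus a function with Lipschitz constant $\omega_n$. So this covariance is $[(\Sigma+o(1))c_n+O(\omega_n)]/n$. Since $d_n=\hat\theta^L_n+f(x_n)-\hat\theta^H_n$, integrating over $v$ proves Lemma 5(b).

Next, $\sqrt{\ell_n}\big/\prod_{k<n}\sum_m(\psi^H_{k,m}\psi^L_{k,m})^{1/2}$ is a nonnegative martingale. On $\mathcal E$ the product must therefore have a positive limit, and so $\sum|z_n|^2<\infty$. As $d_n=O(n^{-1}\log n)$ and $f'(r^*)\ne0$, also $\sum u_n^2<\infty$. This completes Lemmas 2(c) and 5(a).

**Step 6: Increments.** Holding $x=x_n$, action $m$ adds
$$-u_n\big[a_m/p_m+O(|u_n|+h_n)\big]e_m$$
to $G_n(\theta,x)$. By (13), restoring $w\cdot G=0$ moves $x$ by $O(|u_n|/n)$, and moves $G$ in the direction $a+O(h_n)$. Hence $c_{n+1}-c_n=u_n[b_m+O(|u_n|+h_n)]$. The formula for $u_{n+1}-u_n$ follows from (1), Lemma 5(b), and $\psi^H_n=p+O(|u_n|+h_n)$. This proves Lemma 5(c).

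Both the new summand and the move in $x$ change $\partial_tG$ by $O(|u_n|)$ near $\theta$. Summing over dates proves Lemma 5(d), since $h_n$ is eventually decreasing. ◇

## B. UNSTABLE STOCHASTIC DIFFERENCE EQUATIONS

This appendix proves Theorem 3. Let $Q$ be the transition operator of (3), and call $Q\varphi-\varphi$ the *drift* of $\varphi$. Let $A$ equal $1+a_m$ with chance $p_m$, so that $EA=1$. One step changes $\sigma$ to $A\sigma+O(\sigma^2)$. It multiplies $\sigma$ by a factor in $[1/\Lambda,\Lambda]$, for some constant $\Lambda$. The drift $g$ of $\log|X|$ satisfies $|g|\le C\sigma^2$.

**Step 1: The series $\sum_kQ^k\sigma^{3/2}$ converges uniformly, and is at most $C\sigma$.**

Since $EA^{1/2}<1$, we have $Q\sigma^{1/2}\le\vartheta\sigma^{1/2}$ on $\{\sigma\le\sigma_*\}$, for some $\vartheta<1$ and small $\sigma_*>0$. So $W=\min(\sigma,\sigma_*)^{1/2}$ satisfies $QW\le W$ everywhere.

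The ratio $y=c/u$ moves by the maps $y\mapsto(y+b_m)/(1+a_m)$. One of these is expanding. Another moves its fixed point, since the $(a_m,b_m)$ are not collinear. So from any start, $\sigma$ falls below $\sigma_*/4$ within a fixed number $N$ of steps, with a chance bounded away from zero. Hence $Q^NW\le\vartheta'W$ for some $\vartheta'<1$. This gives uniform convergence.

Since $EA^{3/2}>1$, the drift of $\sigma-\sigma^{3/2}$ is at most $-\sigma^{3/2}/C$ on $\{\sigma\le\sigma_*\}$, if $\sigma_*$ is small. By optional stopping, both the chance of leaving this set and the expected sum of $\sigma^{3/2}$ before leaving are at most $C\sigma$. This gives the bound.

For a small $\eta>0$, chosen in Step 3, define
$$q=g-\eta\sigma^{3/2},\qquad\Gamma=\textstyle\sum_{k\ge0}Q^kq.$$
Then $\Gamma$ is continuous and homogeneous of degree zero, and $|\Gamma|\le C\sigma$. The drift of $\log|X|+\Gamma$ is exactly $\eta\sigma^{3/2}$.

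**Step 2: As $u\to0^\pm$, $\Gamma(u,c)/|u|$ converges to a continuous limit $I_\pm(c)$, uniformly on $|c|=1$.**

Let $\tilde E$ refer to the tilted chances $p_m(1+a_m)$. Under these, $\log|u_k|$ is a nonlattice random walk with mean step $\mu=E[A\log A]>0$. The function $\phi=\Gamma/|u|$ satisfies $\phi(X)=q(X)/|u|+\tilde E\phi(X_1)$ and $|\phi|\le C/|X|$.

Let $\tau$ be the first date with $|u_k|>\beta$, for a small $\beta$. As $\tilde EA^{1/2}>1$, optional stopping gives $\tilde E\sum_{k<\tau}|u_k|^{1/2}\le C\beta^{1/2}$. So $c$ moves by more than $1/2$ by date $\tau$ with chance $O(\beta)$. Stopping at the earlier of these two events yields
$$\phi(u,c)=\tilde E\,\bar\phi(u_\tau,c+S_\tau)+O(\beta^{1/2}).$$
Here $S_\tau=c_\tau-c$, and $\bar\phi$ is $\phi$ times a continuous cutoff that is one for $|c|\in[1/2,3/2]$ and zero for $|c|\notin[1/4,2]$.

The law of $(u_\tau,S_\tau)$ does not depend on $c$. It converges weakly as $u\to0^\pm$. To see this, let $\tau'$ be the first passage above a level $\beta'<\beta$. By the renewal theorem, the overshoot of a nonlattice walk with finite positive mean has a continuous limit law (Gut (2009), chapter 3). So $u_{\tau'}$ converges in law. The law of the path from $\tau'$ to $\tau$ is continuous in $u_{\tau'}$ outside a countable set. Finally, $\tilde E|S_{\tau'}|=O(\beta')$, and $\beta'$ is arbitrary.

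As $\bar\phi$ is bounded and uniformly continuous on the relevant set, the expectation converges uniformly in $c$. Now let $\beta\to0$.

**Step 3: For small $\eta$, $I_++I_->0$.**

Fix $|c|=1$. Write $u_k=u\Pi_k$ and $c_k=c+u_kY_k$, where $\Pi_k=A_1\cdots A_k$. Reversing the order of the steps shows that $(\Pi_k,Y_k)$ has the law of $(\Pi_k,\sum_{i\le k}b_{m_i}/\Pi_i)$. Under the tilted chances, this series converges to a limit $Y$. Changing measure and substituting $t=u\Pi_k$,
$$\int_{e^{-T}<|u|<1}\Gamma(u,c)\frac{du}{u^2}=\sum_k\tilde E\int_{e^{-T}\Pi_k<|t|<\Pi_k}q(t,c+tY_k)\frac{dt}{t^2}.$$
The terms on the right are uniformly bounded, because
$$\int\sigma(t,c+ty)^{3/2}\frac{dt}{t^2}=\int(1+|y+xc|^2)^{-3/4}dx\le\int(1+x^2)^{-3/4}dx=:C_0<\infty.$$

Fix a small $\epsilon>0$ and let $T\to\infty$. By the law of large numbers, the terms with $\epsilon T\le k\le(1-\epsilon)T/\mu$ tend uniformly to $\tilde E\int q(t,c+tY)\,dt/t^2$. The $k$th term is also at most $Ce^{\lambda T}(\tilde EA^{-\lambda})^k$ in absolute value, for any $\lambda\in(0,1)$. Taking $\lambda$ small shows that the terms with $k\ge(1+\epsilon)T/\mu$ have a vanishing sum. Only $O(\epsilon T)$ terms remain. Dividing by $T$,
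$$I_+(c)+I_-(c)=\mu^{-1}\tilde E\int q(t,c+tY)\frac{dt}{t^2}.$$

Let $e=(0,c)$, and let $v^\perp$ be the part of a vector $v$ orthogonal to $e$. As a principal value,
$$\int\log|e+tv|\,\frac{dt}{t^2}=\pi|v^\perp|.$$
This is the real part of the identity $\int_0^\infty\log(1-t^2z^2)\,dt/t^2=-i\pi z$, with $z=e\cdot v+i|v^\perp|$. The identity is elementary for positive imaginary $z$, and extends to $\operatorname{Im}z>0$ by analyticity. Taking $v=(1,y)$ and $v+(a_m,b_m)$ in turn,
$$\int g(t,c+ty)\frac{dt}{t^2}=\pi\Big[\sum_mp_m\big|(v+(a_m,b_m))^\perp\big|-|v^\perp|\Big]. \tag{14}$$

By Jensen's inequality, (14) is nonnegative. Equality would place every $(a_m,b_m)$ in the plane spanned by $e$ and $v$, contrary to admissibility. So (14) is positive, bounded and continuous in $(c,y)$. Its mean over $Y$ has a positive minimum on $|c|=1$. Choose $\eta$ so that $\eta C_0$ is below this minimum.

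**Step 4: Construction of $U$.**

Let $\epsilon>0$ be small. Choose smooth functions $\tilde I_\pm$, homogeneous of degree $-1$, within $\epsilon$ of $I_\pm$ on $|c|=1$, and with $\tilde I_++\tilde I_->0$. For small $\beta$, let $\tilde\Gamma$ equal $|u|\tilde I_{\operatorname{sgn}u}(c)$ when $\sigma\le\beta$, equal $\Gamma$ when $\sigma\ge2\beta$, and be a continuous mixture of the two in between. By Step 2, $|\tilde\Gamma-\Gamma|\le5\epsilon\beta$. So the drift of $\log|X|+\tilde\Gamma$ is:

- equal to $\eta\sigma^{3/2}$ when $\sigma>2\Lambda\beta$;
- at least $-10\epsilon\beta$ everywhere;
- at least $-C_\epsilon\sigma^2$ when $\sigma<\beta/\Lambda$.

Let $\Phi(x)=x^{3/2}$ for $0\le x\le2\Lambda^2$, continued along its tangent line. We may assume $A\le\Lambda$. By convexity, the drift of $\beta\Phi(\sigma/\beta)$ is at least
$$(EA^{3/2}-1)\,\beta^{-1/2}\sigma^{3/2}\,1\{\sigma\le2\Lambda\beta\}-C\sigma^2,$$
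where $C$ does not depend on $\epsilon$ or $\beta$. Define
$$U=\log|X|+\tilde\Gamma+K\epsilon\,\beta\,\Phi(\sigma/\beta).$$
First choose $K$ with $K(EA^{3/2}-1)\Lambda^{-3/2}>10$. Then choose $\epsilon$ with $CK\epsilon<\eta$. Finally take $\beta$ small. The drift of $U$ is then positive whenever $u\ne0$.

**Step 5: Perturbations.**

Normalize $|c|=1$. Near $u=0$,
$$U=\log|X|+|u|\tilde I_{\operatorname{sgn}u}(c)+K'(|u|/|c|)^{3/2}+O(\sigma^2),\qquad K'>0.$$
Holding $c$ fixed in the two middle terms changes $U(X+\xi)$ by $O((\sigma+\varepsilon)^2)$. Both terms are convex in $u$, the first because $\tilde I_++\tilde I_->0$. So each lies above a supporting line, and the linear parts contribute $O(|E\xi|)$ in expectation.

Take an action with $a_m\ne0$. If $\delta$ and $\varepsilon/\sigma$ are small, then after this action the $3/2$-power exceeds its supporting line by a constant times $\sigma^{3/2}$. If $\varepsilon/\sigma$ is not small, then $\sigma^{3/2}=O(\varepsilon^{3/2})$. The term $\log|X|$ contributes $O(|E\xi|+(\sigma+\varepsilon)^2)$. This proves the drift inequality when $\sigma$ is below some fixed $\sigma_0>0$. The bound on increments holds there because $U$ is Lipschitz near $u=0$.

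The set $\{|X|=1,\ \sigma\ge\sigma_0\}$ is compact, and the drift of $U$ is positive on it. By continuity and scaling, both claims hold for $\sigma\ge\sigma_0$ once $\delta$ is small. ◇

## C. OMITTED PROOFS

**Proof of Lemma 6.** Three classical facts are needed.

1. Suppose an analytic function is bounded by $K$ on a bounded domain, and by $\epsilon\le K$ on a disc inside it. Then it is bounded by $\epsilon^\lambda K^{1-\lambda}$ on any given compact subset, where $\lambda>0$ depends only on the sets. This is the two-constants theorem (Ransford (1995), section 4.3).
2. A polynomial of degree $k$ that is bounded by one on $[-1,1]$ has coefficients bounded by $3^k$.
3. A polynomial $P$ of degree $k$ on a convex body $B\subset\mathbb R^d$ satisfies $\sup_B|P|\le(4d|B|/|S|)^k\sup_S|P|$ for any $S\subset B$ of positive measure (Brudnyi and Ganzburg (1973)).

*Step 1: Passing to public quantities.* Write $\hat\theta=\hat\theta^H_n$. Define $\hat x$ like $x_n$, with $\hat\theta$ in place of $\theta$. Put
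$$G=G_n(\cdot,\hat x),\qquad B=\{t\in\Theta:|t-\hat\theta|_\infty\le2h_n\},\qquad N_n=\sup_B|\bar G|.$$
Let $\hat a_m=f_m'(\bar r_n)/(\hat\theta_m+\rho^H_m(\bar r_n))$, so that $\hat a=a+O(h_n)$. Let $\hat J$ be the orthogonal projection on $\{\mathbf 1,\hat a\}^\perp$. All these objects depend only on the public history. By (13), $x_n-\hat x=O(N_n/n)$, and so
$$\omega_n=O(N_n),\qquad\hat Jc_n=\hat JG(\theta)+O(h_nN_n). \tag{15}$$

By Lemma 2(b), for each $i$ there is $j\neq i$ such that $a$ is not constant off $\{i,j\}$. So $\hat J$ is uniformly injective on the span of $e_i$ and $e_j$. Moving $t$ from $\hat\theta$ along $e_i-e_j$ changes only these two coordinates of $G$. Hence the oscillation of each $G_i$ on $B$ is $O(\sup_B|\hat JG|)$. Since $w\cdot G(\hat\theta)=0$, also $\bar G(\hat\theta)=O(|\hat JG(\hat\theta)|)$. Therefore $N_n$ and $\sup_B|\hat JG|$ are comparable, and each bounds the oscillation of every coordinate up to a constant.

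*Step 2: $G$ is not too flat.* Choose $m$ with $f_m(r^*)\ne0$, and shrink the constant $\eta$ of Appendix A as needed. On $\Omega_m$, the function $G_m$ has exactly one pole. It lies at $t^0=\max(0,f_m(\hat x))$, and its residue has modulus $\alpha^H_m-1$ or $\alpha^L_m-1$.

So $(t-t^0)(G_m(t)-G_m(\hat\theta_m))$ is analytic on $\Omega_m$, and is bounded away from zero at $t^0$. By (12), it is $O(\log n)$. By fact 1, $|G_m-G_m(\hat\theta_m)|$ reaches $(\log n)^{-O(1)}$ on the disc of radius $\eta$ around $\hat\theta_m$.

By Cauchy's estimates, the $k$th Taylor coefficient of every $G_i$ at $\hat\theta_i$ is $O((2\eta)^{-k}\log n)$. So some coefficient of $G_m$, of order $1\le k=O(\log\log n)$, has modulus at least $(\log n)^{-O(1)}$. Truncate all the Taylor series at degree $k+2$. The errors on $B$ are at most $(\log n)^{O(1)}h_n^{k+3}$. By fact 2 and Step 1,
$$N_n\ge(\log n)^{-O(1)}h_n^k\ge e^{-O(\log n\,\log\log n)}. \tag{16}$$
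In particular, the truncation errors are $O(h_nN_n)$.

*Step 3: The true noise is rarely near a zero.* Let $S_n=\{t\in B:|\hat JG(t)|\le n^{-1/10}N_n\}$. Apply fact 3 to the truncation of the largest coordinate of $\hat JG$. This gives
$$|S_n|/|B|\le \exp\big(-\log n/O(\log\log n)\big).$$
The posterior density of $\theta$ is $O(n^{(M-1)/2})$, and $|B|=O(h_n^{M-1})$. So on $\mathcal E$, the conditional chance that $\theta\in S_n$, given the public history, tends to zero.

Hence $\Pr(\mathcal E\cap\{\theta\in S_n\})\to0$, and on $\mathcal E$ we have $\theta\notin S_n$ infinitely often. At such dates, $\theta\in B$ and (15) give $|c_n|\ge\frac12n^{-1/10}N_n$ for large $n$. With (15) and (16), this proves (5). ◇

**Proof of Theorem 2(a).** Let the type have cutoffs $k_1<\dots<k_K$, with $K\ge4$, and put $y_l=r+k_l$. If $r$ is not regular, then two actions used by this type both have $f_m(r)=0$, or both have $f'_m(r)=0$.

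Take $\varphi=D$ in the first case and $\varphi=D'$ in the second. In either case, two independent linear forms in $(\varphi(y_1),\dots,\varphi(y_K))$ equal given $C^1$ functions of $r$. By analyticity, $\varphi'$ has countably many zeros. Classify the solutions $(r,y)\in\mathbb R^{K+1}$ by how many of the $y_l$ are such zeros.

- If none is, the two equations have independent gradients.
- If exactly one is, fix it. At least one equation has a nonzero gradient in the remaining $y_l$.
- If two or more are, fix two of them.

In each case the solutions lie in countably many $C^1$ manifolds of dimension $K-1$. Their image under $(r,y)\mapsto y-r\mathbf 1$ is a null set of cutoffs in $\mathbb R^K$. ◇
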